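# On the Smoothed Rate of Convergence of the Sparse and Symmetric Secant Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual analysis of the sparse and symmetric least-change secant method bounds the relative gradient norm after $N$ steps by $(\Lambda/N)^{N/2}$. The constant $\Lambda$ grows like the number $n$ of variables, and with exact steps this is unavoidable even for tridiagonal matrices. We show that a very small random residual in each step removes almost all of this dependence. For well-conditioned problems on band or mesh structures, residuals of relative size $\theta$ give, with high probability, a constant $\Lambda$ that is polynomial in $\log(nN/\theta)$. One preconditioned conjugate gradient iteration per update is enough. The bound holds while the matrices and their inverses stay bounded and the accumulated error due to nonlinearity stays bounded. Near a solution, with an entrywise accurate initial matrix, clipping the entries enforces these conditions. For the unclipped least-change update on the same structures, we show that polylogarithmically many random residuals of constant relative size give local superlinear convergence with high probability. This requires only an inverse polylogarithmic initial matrix error in the spectral norm.

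## 1. Introduction

Let $f:\mathbf R^n\to\mathbf R$ be twice continuously differentiable, and suppose that we seek a zero $x_*$ of its gradient. We are given a symmetric set $K$ of index pairs, containing the diagonal, outside of which the Hessian matrix $H(x)$ vanishes. Each row of $K$ has at most $m$ elements. Let $\mathcal S$ be the space of symmetric matrices with this structure, and let $Z$ set the entries outside $K$ to zero. With $g_k=\nabla f(x_k)$, the inexact sparse secant method of Steihaug [15] starts from $x_0$ and $B_0\in\mathcal S$ and computes

$$B_ks_k=-g_k+r_k,\qquad \|r_k\|\le\theta_k\|g_k\|,\qquad x_{k+1}=x_k+s_k, \tag{1.1}$$

$$B_{k+1}=B_k(u_k)\equiv B_k+Z(u_ks_k^T+s_ku_k^T). \tag{1.2}$$

Here $\|\cdot\|$ is the Euclidean or spectral norm, and the numbers $\theta_k\le1$ are prescribed. One choice of $u_k$ gives the least-change update of Marwil [9] and Toint [16]. Steihaug proved that local superlinear convergence survives when this vector is approximated by a single preconditioned conjugate gradient (PCG) iteration.

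A matrix in $\mathcal S$ has at most $mn$ unknown entries, and each step supplies $n$ equations for them. One would therefore expect sparsity to save iterations as well as storage. The convergence theory does not show this. It follows Broyden, Dennis and Moré [1] in using the Frobenius norm, and it leads to

$$\|g_N\|\le(\Lambda/N)^{N/2}\|g_0\| \tag{1.3}$$

with $\Lambda$ of order $1+\|B_0-H(x_*)\|_F^2$. If every row of $B_0$ is wrong by a fixed small amount, then $\Lambda$ is of order $n$, as for a dense update.

The explicit rates for dense updates in [7] and [13] also grow with $n$ in this situation. So do those for randomized updates that use Hessian–vector products [8], and for updates obtained by online learning, which can preserve sparsity [6]. In Hilbert space the same difficulty appears as a compactness requirement on the initial error [5]. Evaluation counts independent of $n$ are known when the Hessian is measured by additional finite differences [10], [12]. Our question concerns the secant method itself, which learns only from its own steps.

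We answer it in the manner of the smoothed analysis of Spielman and Teng [14], except that the perturbation is made in every step. Let $\mathcal F_k$ be the history of the iteration before $r_k$ is chosen, and put $\nu_k=\theta_k\|g_k\|/\sqrt n$, with $\theta_k>0$. We call $r_k$ a *random residual* if

$$\|r_k\|_\infty\le\nu_k,\qquad \operatorname{Var}\big((v,r_k)\mid\mathcal F_k\big)\ge\tfrac1{16}\nu_k^2\|v\|^2\quad\text{for all }v\in\mathbf R^n. \tag{1.4}$$

For example, add independent, equally likely terms $\pm\nu_k/2$ to the components of $-g_k$, and solve the resulting system to a residual norm of at most $\nu_k/4$. This construction also gives

$$\|r_k\|\ge\tfrac14\theta_k\|g_k\|. \tag{1.5}$$

Let $V(R)$ be the largest number of vertices within distance $R$ of a vertex in the graph of $K$. We say that $K$ has *growth of order $d$* if

$$V(R)\le c_0(1+R)^d\quad\text{for all }R\ge0. \tag{1.6}$$

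Band structures have growth of order one, and fixed stencils on $d$-dimensional grids have growth of order $d$.

Our main result is that, under (1.4) and (1.6), the bound (1.3) holds with probability at least $1-p$ for

$$\Lambda=O\Big(\log^{d+3}\frac{nN}{\theta p}\Big),\qquad\theta=\min_{k<N}\theta_k,$$

provided $N\ge\Lambda$. Thus residuals as small as any fixed power of $1/n$ reduce $\Lambda$ from order $n$ to a power of $\log n$. The result assumes mild conditions on the $\theta_k$, a bound on the accumulated nonlinearity, and bounds on $B_k$ and $B_k^{-1}$. The implied constant depends on $c_0$ and $d$, and polynomially on $m$ and the condition number. The result therefore does not cover discretizations whose condition number grows rapidly under mesh refinement.

The proof uses the diagonal preconditioner of [15], which lets each row learn from the step however small the step is near that row. Suppose the iteration has been slow for a while. Near any given row, either the matrix has recently received a substantial correction, or the gradient has fallen to the level of the residual. In the second case the step is locally random, and the row learns from it. Slow convergence anywhere therefore forces the matrix to improve everywhere.

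Section 2 contains the deterministic estimates and the worst-case example, and Section 3 proves the main result. In Section 4 we give two local theorems that make no assumptions on the iterates. Section 5 considers structures that do not satisfy (1.6).

## 2. Basic Properties of the Iteration

Put

$$M_k=\int_0^1H(x_k+ts_k)\,dt,\qquad b_k=g_{k+1}-g_k-B_ks_k=(M_k-B_k)s_k,$$

so that

$$g_{k+1}=b_k+r_k. \tag{2.1}$$

Let $D_k$ be the diagonal matrix with entries $(D_k)_{ii}=\sum_{l:(i,l)\in K}(s_k)_l^2$, and let $D_k^+$ be its pseudoinverse. Define

$$G_k=D_k+Z(s_ks_k^T),\qquad q_k(u)=\tfrac12(u,G_ku)-(b_k,u),\qquad \Delta_k=(b_k,D_k^+b_k).$$

We use two results of Steihaug [15, Lemma 2.1 and Theorem 2.3]. For every $u\in\mathbf R^n$,

$$\|B_k(u)-M_k\|_F^2=\|B_k-M_k\|_F^2+4q_k(u), \tag{2.2}$$

$$\tfrac2m(u,D_ku)\le(u,G_ku)\le2(u,D_ku). \tag{2.3}$$

Throughout, we assume that the update satisfies

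$$4q_k(u_k)\le-\Delta_k. \tag{2.4}$$

By (2.3), this holds for the *Jacobi update* $u_k=\frac12D_k^+b_k$. The first PCG iteration minimizes $q_k$ along $D_k^+b_k$. Hence (2.4) also holds after one or more PCG iterations, and for the least-change update, which minimizes $q_k$. This inequality appears in [15], where $\Delta_k$ is then replaced by the smaller quantity $\|b_k\|^2/\|s_k\|^2$. We need its full strength.

Fix $\kappa\ge1$, $0<\alpha\le1$, and a matrix $H\in\mathcal S$ with $\|H\|\le\kappa$. In the applications $H=H(x_*)$. Put

$$E_k=B_k-H,\qquad\eta_k=\|M_k-H\|_F.$$

We allow (1.2) to be followed by a Frobenius projection onto a closed convex subset of $\mathcal S$ containing $H$. Such a projection cannot increase $\|E_{k+1}\|_F$.

Call the index $k$ *regular* if

$$\text{the singular values of }B_0,\dots,B_k\text{ lie in }[1,\kappa]\quad\text{and}\quad\sum_{j<k}\eta_j\le\alpha. \tag{2.5}$$

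The lower bound $1$ is a normalization, since $f$ and $B_0$ may be multiplied by a common factor. For a quadratic with Hessian $H$, all the $\eta_j$ vanish. Regularity of $k$ is determined by $\mathcal F_k$. If the iteration breaks down, the remaining indices are not regular. We assume that $g_0\neq0$.

If $k+1$ is regular, then (1.1) and (2.1) give

$$\|s_k\|\le2\|g_k\|,\qquad\|b_k\|\le6\kappa\|g_k\|,\qquad\|g_{k+1}\|\le7\kappa\|g_k\|. \tag{2.6}$$

Define

$$P_k=\Big(\|E_k\|_F+3\alpha-3\sum_{j<k}\eta_j\Big)^2$$

if $k$ is regular, and $P_k=0$ otherwise. Then

$$P_0\le25\kappa^2n,\qquad\text{and}\qquad\|E_k\|_F^2\ge\tfrac14P_k\quad\text{whenever }P_k>36\alpha^2. \tag{2.7}$$

**LEMMA 2.1.** *The sequence $\{P_k\}$ is nonincreasing. If $k$ is regular, then*

$$P_k-P_{k+1}\ge\tfrac12(E_ks_k,D_k^+E_ks_k). \tag{2.8}$$

*If $k+1$ is regular, then also $P_k-P_{k+1}\ge\Delta_k$.*

*Proof.* The Cauchy–Schwarz inequality in each row gives

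$$(Xs_k,D_k^+Xs_k)\le\|X\|_F^2,\qquad X\in\mathcal S. \tag{2.9}$$

If $k$ is regular and $k+1$ is not, then $P_k-P_{k+1}\ge\|E_k\|_F^2$, and (2.8) follows.

Suppose that $k+1$ is regular. Put $t=\|E_k\|_F+\eta_k$ and $c=2\eta_k+3\alpha-3\sum_{j\le k}\eta_j\ge0$. By (2.2) and (2.4), we have $\|E_{k+1}\|_F\le(t^2-\Delta_k)^{1/2}+\eta_k$. Hence

$$P_k^{1/2}=t+c,\qquad P_{k+1}^{1/2}+\eta_k\le(t^2-\Delta_k)^{1/2}+c.$$

Squaring gives $P_k-P_{k+1}\ge\Delta_k+\eta_k^2$. Since $E_ks_k=(M_k-H)s_k-b_k$, inequality (2.9) shows that the right side of (2.8) is at most $\Delta_k+\eta_k^2$. Q.E.D.

**COROLLARY 2.2.** *If $N$ is regular and $j<N$, then, with $0/0=0$,*

$$\sum_{k=j}^{N-1}\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\le2\sum_{k=j}^{N-1}\theta_k^2+8P_j. \tag{2.10}$$

*Proof.* We have $(D_k)_{ii}\le\|s_k\|^2$, and $(b_k)_i=0$ whenever $(D_k)_{ii}=0$. Thus $\|b_k\|^2\le\Delta_k\|s_k\|^2\le4\Delta_k\|g_k\|^2$. Now use (2.1) and Lemma 2.1. Q.E.D.

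This is essentially the classical estimate. If $\sum\theta_k^2\le1$, the inequality of arithmetic and geometric means turns it into (1.3) with $\Lambda=2+8P_0$. The next example shows that the resulting factor $n$ is necessary for exact steps. It adapts the tridiagonal example used for gradient methods [11, Section 2.1].

Let $e^i$ denote the $i$th unit vector, and let $J$ be the adjacency matrix of a path on $n$ vertices.

**PROPOSITION 2.3.** *Let $K$ be tridiagonal and $0<\varepsilon\le1/36$. Take*

$$f(x)=\tfrac12\big(x,(3I-\varepsilon J)x\big)-(e^1,x),\qquad x_0=0,\qquad B_0=3I.$$

*Let $r_k=0$ and let the $u_k$ be arbitrary. The entries of each update may be clipped to intervals containing the corresponding entries of $B_0$. As long as the matrices are nonsingular,*

$$\|g_k\|\ge\tfrac23(\varepsilon/3)^k\|g_0\|,\qquad k<n.$$

*Proof.* Suppose that $x_k$ vanishes outside its first $k$ components and that $B_k-3I$ vanishes outside its leading block of order $k+1$. Then $g_k$ and $s_k$ vanish outside their first $k+1$ components. The tridiagonal correction (1.2) is therefore confined to the leading block of order $k+2$. By induction, both properties hold for every $k$.

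The solution is $x_*=\frac13\sum_{j\ge0}(\varepsilon J/3)^je^1$, and its component $k+1$ is at least $\frac13(\varepsilon/3)^k$. Finally, $\|g_k\|\ge2\|x_k-x_*\|$ and $\|g_0\|=1$. Q.E.D.

For this problem, (1.3) with $N=n-1$ requires $\Lambda\ge\varepsilon^2(n-1)/21$.

We shall localize our estimates with the exponential weights of Combes and Thomas [2]. Related decay estimates for inverses of sparse matrices are given in [4].

**LEMMA 2.4.** *Let $A$ be a square matrix, and let $h$ be an integer-valued function on its indices such that $A_{ll'}=0$ whenever $|h(l)-h(l')|>1$. If $W=\operatorname{diag}(e^{-\gamma h(l)})$ and $0<\gamma\le1$, then*

$$\|WAW^{-1}-A\|\le3\gamma\|A\|.$$

*Proof.* Group the indices by the value of $h$, so that $A$ is block tridiagonal. The blocks of the superdiagonal lie in distinct block rows and columns, so this part of $A$ has norm at most $\|A\|$. The same holds for the subdiagonal. Conjugation by $W$ multiplies these two parts by $e^{\gamma}$ and $e^{-\gamma}$, and $(e^\gamma-1)+(1-e^{-\gamma})\le3\gamma$. Q.E.D.

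## 3. Smoothed Convergence Results

In this section we fix $N$ and assume that $r_0,\dots,r_{N-1}$ are random residuals, with

$$\theta_{k+1}\ge\tfrac12\theta_k\quad(0\le k<N-1),\qquad\theta=\min_{k<N}\theta_k>0. \tag{3.1}$$

For $0<\tau\le1$ and $\ell\ge\log(12n\kappa/\theta)$, put

$$T=\lceil\ell\rceil,\qquad R=6\kappa\ell,\qquad V=V(R),\qquad\rho=\frac{\tau^2}{2\cdot10^5\,m\kappa^2V}. \tag{3.2}$$

Call an index $k$ with $T\le k<N$ *slow* if it is regular, $g_k\ne0$, and

$$\|g_k\|\ge\tau^j\|g_{k-j}\|,\qquad j=1,\dots,T. \tag{3.3}$$

This property is determined by $\mathcal F_k$. The classical argument charges a slow step a fixed amount of the matrix error. The next lemma charges a slow index a fixed *fraction* of that error.

**LEMMA 3.1.** *If $k$ is slow, then*

$$\mathbb E\,(P_{k-T}-P_{k+1}\mid\mathcal F_k)\ge4\rho\|E_k\|_F^2.$$

*Proof.* Put $\delta=\tau/(16\sqrt m)$. Call a pair $(l,j)$ with $k-T\le j<k$ a *correction* if

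$$(b_j)_l^2>\delta^2(D_j)_{ll}.$$

Call row $i$ *quiet* if there is no correction $(l,j)$ with $\operatorname{dist}(i,l)\le R$. The set $Q$ of quiet rows is determined by $\mathcal F_k$.

We first consider the rows outside $Q$. A correction $(l,j)$ contributes more than $\delta^2$ to $\Delta_j$. By Lemma 2.1, there are at most $(P_{k-T}-P_k)/\delta^2$ corrections. Each excludes at most $V$ rows from $Q$, and $\|E_ke^i\|\le2\kappa$ for every $i$. Hence

$$P_{k-T}-P_k\ge\frac{\tau^2}{1024\,m\kappa^2V}\sum_{i\notin Q}\|E_ke^i\|^2. \tag{3.4}$$

Now fix $i\in Q$. Put

$$\gamma=\frac1{6\kappa},\qquad h(l)=\min\{\operatorname{dist}(i,l),\lceil R\rceil\},\qquad w_l=e^{-\gamma h(l)},\qquad W=\operatorname{diag}(w_l).$$

Rows at distance greater than $R$ from $i$ have $w_l\le e^{-\ell}$. Thus $S=\sum_lw_l^2$ satisfies $1\le S\le2V$.

For $j\le k$, Lemma 2.4 gives $\|WB_jW^{-1}-B_j\|\le\frac12$, and hence $\|WB_j^{-1}W^{-1}\|\le2$. Writing $a_j=\|Wg_j\|$, we obtain from (1.1) and (1.4)

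$$\|Ws_j\|\le2\big(a_j+\sqrt S\,\nu_j\big). \tag{3.5}$$

Let $k-T\le j<k$. Neighboring weights differ by a factor of at most $e^\gamma\le2$, so

$$\sum_lw_l^2(D_j)_{ll}\le4m\|Ws_j\|^2.$$

Split $b_j$ into the rows within distance $R$ of $i$ and the remaining rows. Since $i$ is quiet,

$$\|Wb_j\|\le2\delta\sqrt m\,\|Ws_j\|+e^{-\ell}\|b_j\|\le\frac\tau4\big(a_j+\sqrt S\,\nu_j\big)+\frac{\nu_j}2,$$

where we used (3.5), (2.6), and $6\kappa e^{-\ell}\le\theta/(2n)$. By (2.1),

$$a_{j+1}\le\frac\tau4a_j+2\sqrt S\,\nu_j. \tag{3.6}$$

Conditions (3.1) and (3.3) give $\nu_{k-j}\le(2/\tau)^j\nu_k$ for $j\le T$, and $a_{k-T}\le\tau^{-T}\|g_k\|$. Iterating (3.6), we find

$$a_k\le4^{-T}\|g_k\|+2\sqrt S\,\nu_k\sum_{j=1}^T\Big(\frac\tau4\Big)^{j-1}\Big(\frac2\tau\Big)^j\le\frac{9\sqrt S\,\nu_k}\tau.$$

By (3.5), it follows that for every value of $r_k$ allowed by (1.4),

$$(D_k)_{ii}\le e^{2\gamma}\|Ws_k\|^2\le\frac{1200\,V\nu_k^2}{\tau^2}. \tag{3.7}$$

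On the other hand, $(E_ks_k)_i=(v,r_k-g_k)$ with $v=B_k^{-1}E_ke^i$. The vector $v$ is determined by $\mathcal F_k$, and $\|v\|\ge\|E_ke^i\|/\kappa$. The variance condition in (1.4) gives

$$\mathbb E\big((E_ks_k)_i^2\mid\mathcal F_k\big)\ge\frac{\nu_k^2\|E_ke^i\|^2}{16\kappa^2}. \tag{3.8}$$

We insert (3.7) and (3.8) in (2.8), recalling that $(E_ks_k)_i=0$ if $(D_k)_{ii}=0$. The factor $\nu_k^2$ cancels, and

$$\mathbb E\,(P_k-P_{k+1}\mid\mathcal F_k)\ge\frac{\tau^2}{38400\,\kappa^2V}\sum_{i\in Q}\|E_ke^i\|^2.$$

Adding (3.4) completes the proof. Q.E.D.

Because $\nu_k^2$ cancels, the size of the residual enters only through $T$ and $R$. This is why the dependence on $\theta$ is logarithmic.

**LEMMA 3.2.** *Let $a$ be a positive integer. The probability that more than $a(T+1)$ slow indices $k$ satisfy $P_k>36\alpha^2$ is at most $\kappa^2n\alpha^{-2}e^{-a\rho/2}$.*

*Proof.* At such an index, Lemma 3.1 and (2.7) give $\mathbb E(P_{k+1}\mid\mathcal F_k)\le P_{k-T}-\rho P_k$. Since $P_{k+1}\le P_k$,

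$$\mathbb E(P_{k+1}\mid\mathcal F_k)\le P_{k-T}/(1+\rho). \tag{3.9}$$

Let $k_1$ be the first such index, and let $k_{t+1}$ be the first one that exceeds $k_t+T$. These are stopping times, taken to be infinite if no such index exists. Put $Y_0=P_0$. Put $Y_t=P_{k_t+1}$ if $k_t$ is finite, and $Y_t=0$ otherwise.

If $k_t$ is finite, then $P_{k_t-T}\le Y_{t-1}$ by monotonicity. Hence (3.9) gives $\mathbb EY_t\le\mathbb EY_{t-1}/(1+\rho)$, and so $\mathbb EY_a\le P_0e^{-a\rho/2}$.

If there are more than $a(T+1)$ indices of the stated kind, then $k_{a+1}$ is finite and $Y_a\ge P_{k_{a+1}}>36\alpha^2$. The result follows from Markov's inequality and (2.7). Q.E.D.

**THEOREM 3.3.** *There is an absolute constant $C$ with the following property. Let the updates satisfy (2.4), let the residuals satisfy (1.4) and (3.1), and suppose that $\sum_{k<N}\theta_k^2\le1$. Take $\alpha=1$ in (2.5). For $0<p<1$, put*

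$$\ell=\log\frac{12n\kappa N}{\theta p},\qquad\Lambda=C\,m\kappa^2\ell^3\,V(6\kappa\ell).$$

*If $N\ge\Lambda$, then*

$$\Pr\Big(N\text{ is regular and }\|g_N\|>(\Lambda/N)^{N/2}\|g_0\|\Big)\le p.$$

*Proof.* Fix $0<\tau\le1$. Call $k\in\{1,\dots,N\}$ a *record* if

$$\tau^{-k}\|g_k\|\ge\tau^{-j}\|g_j\|\quad\text{for all }j<k.$$

Take $a=\lceil4\ell/\rho\rceil$. The exceptional event in Lemma 3.2 then has probability at most $\kappa^2ne^{-2\ell}\le p$. Suppose that this event does not occur and that $N$ is regular. We count the records in four groups.

1. At most $T$ records satisfy $k<T$ or $k=N$. All other records are slow.
2. At most $a(T+1)$ slow records satisfy $P_k>36$.
3. At most one index satisfies $P_k\le36<P_{k-1}$.
4. Every record has $\|g_k\|\ge\tau\|g_{k-1}\|$. Applying (2.10) from the first $j$ with $P_j\le36$, we see that at most $290/\tau^2$ records satisfy $P_{k-1}\le36$.

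The number of records is therefore at most $\Lambda_0/\tau^2$, where $\Lambda_0=C_0m\kappa^2\ell^2V$ and $C_0\ge1$ is an absolute constant.

The quantity $\max_{j\le k}\tau^{-j}\|g_j\|$ increases only at records. By (2.6), it increases there by a factor of at most $7\kappa/\tau$. Hence

$$\|g_N\|\le\tau^N(7\kappa/\tau)^{\Lambda_0/\tau^2}\|g_0\|.$$

Take $C=e^2C_0$ and $\tau^2=\Lambda_0\ell/N$, which is at most $1$ because $N\ge\Lambda$. Then $\Lambda_0/\tau^2=N/\ell$ and $7\kappa/\tau\le7\kappa\sqrt N\le e^\ell$. We conclude that

$$\|g_N\|\le(e\tau)^N\|g_0\|=(\Lambda/N)^{N/2}\|g_0\|.\qquad\text{Q.E.D.}$$

The theorem does not require $B_0$ to be close to $H$, or any of the matrices to be positive definite. Under (1.6) it gives $\Lambda=O(m\kappa^{d+2}\ell^{d+3})$.

## 4. Local Convergence Results

We now replace regularity by conditions on the initial data. Let $\nabla f(x_*)=0$, and let the singular values of $H=H(x_*)$ lie in $[2,\kappa-1]$. Following [3] and [15], we measure the error by $\zeta_k=\|H(x_k-x_*)\|$. We assume that

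$$\|H(x)-H\|_F\le\Gamma\|x-x_*\|\quad\text{whenever }\|x-x_*\|\le\zeta_0/2. \tag{4.1}$$

**LEMMA 4.1.** *Let $\Gamma\zeta_0\le\alpha$. Suppose that $\theta_j\le\frac18$ and $\|E_j\|\le\frac16$ for $j\le k$. Then $\zeta_{j+1}\le\zeta_j/2$ for $j\le k$, the sum $\sum_{j\le k}\eta_j$ is at most $\alpha$, and $k$ is regular.*

*Proof.* The singular values of $B_j$ lie in $[1,\kappa]$. Suppose inductively that $\zeta_j\le\zeta_0$. Since $\|x_j-x_*\|\le\zeta_j/2$, condition (4.1) gives

$$\|g_j-H(x_j-x_*)\|\le\Gamma\zeta_j^2/8\le\zeta_j/8.$$

Thus $\|g_j\|\le\frac98\zeta_j$, and also $\|s_j\|\le\frac98\|g_j\|$. From

$$H(x_{j+1}-x_*)=\big[H(x_j-x_*)-g_j\big]+r_j-E_js_j$$

we obtain $\zeta_{j+1}\le(\frac18+\frac9{64}+\frac{81}{384})\zeta_j\le\zeta_j/2$. Finally, $\eta_j\le\Gamma\zeta_j/2$, and these numbers sum to at most $\Gamma\zeta_0$. Q.E.D.

Our first local theorem allows arbitrarily small residuals. Its only safeguard costs $O(mn)$ operations per step.

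**THEOREM 4.2.** *Let $K$ satisfy (1.6), let $\Gamma\zeta_0\le1$, and let every entry of $B_0-H$ be at most $1/(12m)$ in absolute value. Use random residuals with $\theta_k=\theta_0/(k+1)$, where $0<\theta_0\le\frac18$. Use any update satisfying (2.4), and then clip each entry to within $1/(12m)$ of its value in $B_0$.*

*Then $\zeta_{k+1}\le\zeta_k/2$ for all $k$. Moreover, for $0<p<1$, with probability at least $1-p$,*

$$\|g_N\|\le(\Lambda_N/N)^{N/2}\|g_0\|\quad\text{for all }N\text{ with }N\ge\Lambda_N,\qquad\Lambda_N=C_1\log^{d+3}\frac{nN}{\theta_0p},$$

*where $C_1$ depends only on $m$, $\kappa$, $c_0$, and $d$.*

*Proof.* Clipping is the Frobenius projection onto a box that contains $H$. Each row of $E_k$ has at most $m$ nonzero entries, each of size at most $1/(6m)$, so $\|E_k\|\le\frac16$. By Lemma 4.1 with $\alpha=1$, the errors are halved at each step and every index is regular. Apply Theorem 3.3 for each $N$, with $\theta=\theta_0/N$ and failure probability $p/(2N^2)$, and add the probabilities. Q.E.D.

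The problem in Proposition 2.3 satisfies these hypotheses on the data, with $m=3$, $\kappa=5$, and $\Gamma=0$. On this problem the same clipped method needs $\Lambda$ of order $n$ when its steps are exact. With $\theta_0$ and $p$ equal to fixed negative powers of $n$, it achieves $\Lambda=O(\log^4n)$ for $N\le n$.

To dispense with clipping, we must prevent the errors of many rows from collecting in one row. The lower bound in (2.3) limits the speed at which they can move.

Let $h$ be an integer-valued function on the vertices that changes by at most one along each edge. For $X\in\mathcal S$, define

$$\|X\|_w^2=\sum_{(l,l')\in K}e^{-2\gamma\min\{h(l),h(l')\}}X_{ll'}^2.$$

**LEMMA 4.3.** *For the least-change update and the Jacobi update, and for $0<\gamma\le1/(12m)$,*

$$\|B_k(u_k)-M_k\|_w\le(1+12m\gamma)\|B_k-M_k\|_w.$$

*Proof.* We drop the subscript $k$. Define an operator on $\mathcal S$ by

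$$\mathcal AX=Z(vs^T+sv^T),\qquad v=D^+Xs.$$

In the Frobenius inner product, $\langle\mathcal AX,Y\rangle=2(D^+Xs,Ys)$. Hence $\mathcal A$ is self-adjoint, and its null space is $\{X:Xs=0\}$. If $\mathcal AX=\lambda X$ with $\lambda\neq0$ and $X\ne0$, then multiplication by $s$ gives $Gv=\lambda Dv$, with $(v,Dv)>0$. By (2.3), the spectrum of $\mathcal A$ lies in $\{0\}\cup[2/m,2]$.

Use the orthonormal basis of $\mathcal S$ indexed by the unordered pairs in $K$, and let $W$ be the diagonal operator with $\|X\|_w=\|WX\|_F$. The operator $\mathcal A$ couples only pairs that share a vertex. For two such pairs, the values of $\min h$ differ by at most one. Lemma 2.4 therefore gives

$$\|W\mathcal AW^{-1}-\mathcal A\|\le6\gamma.$$

The Jacobi update maps $B-M$ to $(I-\frac12\mathcal A)(B-M)$. This operator has weighted norm at most $1+3\gamma$.

The least-change update maps $B-M$ to $\Pi(B-M)$, where $\Pi$ is the orthogonal projection onto the null space of $\mathcal A$. Thus

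$$\Pi=\frac1{2\pi\mathrm i}\oint_{|z|=1/m}(z-\mathcal A)^{-1}\,dz.$$

On this circle the resolvent of $\mathcal A$ has norm at most $m$. Since $6m\gamma\le\frac12$, the resolvent of $W\mathcal AW^{-1}$ has norm at most $2m$. The two resolvents then differ by at most $12m^2\gamma$, so $\|W\Pi W^{-1}-\Pi\|\le12m\gamma$. Q.E.D.

**THEOREM 4.4.** *Let $K$ satisfy (1.6), and use the least-change or Jacobi update without any projection. There are positive constants $c_2$ and $C_2$, depending only on $m$, $\kappa$, $c_0$, and $d$, such that for each $0<p<1$ there is a positive integer $N\le C_2\log^{d+2}(2n/p)$ with the following property. Suppose that*

$$\Gamma\zeta_0\le c_2,\qquad\|B_0-H\|\le c_2N^{-d/2}.$$

*For $k<N$, let the residuals satisfy (1.4) and (1.5) with $\theta_k=\frac18$. For $k\ge N$, let them be arbitrary subject to (1.1), with $\theta_k\le\frac18$ and $\sum_{k\ge N}\theta_k^2\le1$.*

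*Then, with probability at least $1-p$, the iteration is well defined, $\zeta_{k+1}\le\zeta_k/2$ for all $k$, the convergence is Q-superlinear, and*

$$\|g_{N+k}\|\le(3/k)^{k/2}\|g_N\|,\qquad k\ge1.$$

*Proof.* Put

$$\alpha=\frac1{2000\sqrt m},\qquad\tau=\frac1{64},\qquad\ell=\log\frac{96n\kappa}{\alpha p}.$$

With $T$ and $\rho$ as in (3.2), let $a=\lceil4\ell/\rho\rceil$ and $N=(a+1)(T+1)$. By (1.6), $N=O(\ell^{d+2})$. We take $c_2\le\alpha$.

We first show that $\|E_k\|\le1/200$ for $k\le N$. Put $\gamma=1/(12mN)$ and fix a row $i$. In Lemma 4.3, take $h(l)=\min\{\operatorname{dist}(i,l),h_0\}$, where the integer $h_0$ is so large that $ne^{-2\gamma h_0}\le1$. By (1.6),

$$\|E_0\|_w^2\le2\|E_0\|^2\sum_le^{-2\gamma h(l)}=O(N^d)\,\|E_0\|^2.$$

Hence $\|E_0\|_w\le\alpha$ for every choice of $i$, if $c_2$ is small enough. Lemma 4.3 and the triangle inequality give

$$\|E_{j+1}\|_w\le(1+1/N)\big(\|E_j\|_w+2\eta_j\big).$$

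Let $k\le N$, and suppose that the claim holds for all $j<k$. Then $\sum_{j<k}\eta_j\le\alpha$ by Lemma 4.1, so $\|E_ke^i\|\le\|E_k\|_w\le3e\alpha$. Since $i$ was arbitrary and $E_k\in\mathcal S$,

$$\|E_k\|\le\sqrt m\,\max_i\|E_ke^i\|\le1/200.$$

This proves the claim. In particular, $N$ is regular.

For $k<N$ we now have $\|b_k\|\le\frac98(\frac1{200}+\alpha)\|g_k\|\le\|g_k\|/64$, whereas (1.5) gives $\|r_k\|\ge\|g_k\|/32$. By (2.1), $\|g_{k+1}\|\ge\tau\|g_k\|$. Thus all the $a(T+1)+1$ indices $T,\dots,N-1$ are slow. By Lemma 3.2 and monotonicity,

$$P_N\le36\alpha^2,$$

except with probability at most $\kappa^2n\alpha^{-2}e^{-2\ell}\le p$.

Assume that this bound holds. Suppose that $k\ge N$ is regular. Then $\|E_j\|_F\le P_N^{1/2}\le6\alpha$ for $N\le j\le k$, so Lemma 4.1 gives $\sum_{j\le k}\eta_j\le\alpha$. By (2.2) and (2.4),

$$\|E_{k+1}\|_F\le\|E_k\|_F+2\eta_k\le8\alpha.$$

Hence $k+1$ is regular. By induction, every index is regular, and Lemma 4.1 gives $\zeta_{k+1}\le\zeta_k/2$ for all $k$.

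Finally, Corollary 2.2 gives

$$\sum_{k\ge N}\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\le2+288\alpha^2\le3.$$

The ratios tend to zero. Since $\frac78\zeta_k\le\|g_k\|\le\frac98\zeta_k$, the convergence is Q-superlinear. The stated bound follows from the inequality of arithmetic and geometric means. Q.E.D.

The local theorem in [15] requires $\|B_0-H\|_F$ to be small. For fixed $p$, Theorem 4.4 allows this norm to be as large as $\sqrt n$ divided by a power of $\log n$. The initial random steps cannot be replaced by exact ones. Proposition 2.3, with $\varepsilon$ a small multiple of $N^{-d/2}$ and $n$ large, would then contradict the conclusion at step $n-1$.

## 5. Arbitrary Sparsity Structures

Theorem 3.3 applies to every $K$, but it gives no gain when $V(6\kappa\ell)$ is comparable to $n$. For such structures we can still bring the Frobenius error down to a constant in logarithmically many steps. The perturbation must then be matched to the local size of the step, and the number of steps depends polynomially on its inverse size. This is a form of the persistent excitation used in system identification. The majorant below is constructed by the iteration of Rubio de Francia.

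Let $A_K$ be the zero-one matrix of $K$, and put $\hat s=-B_k^{-1}g_k$. Define

$$z=\sum_{t\ge0}\Big(\frac{A_K}{2m}\Big)^t(\hat s_1^2,\dots,\hat s_n^2)^T,\qquad(s_k)_i=\hat s_i+\omega\xi_i\sqrt{z_i}, \tag{5.1}$$

where the $\xi_i$ are fresh independent random signs of mean zero.

**PROPOSITION 5.1.** *Let $0<\omega\le1/(2\kappa)$ and $\alpha=1$. Use the steps (5.1) and any update satisfying (2.4). At every regular index, $\|r_k\|\le\sqrt2\,\kappa\omega\|g_k\|$, and*

$$\Pr\big(k\text{ is regular and }\|E_k\|_F>6\big)\le\kappa^2n\exp\Big(-\frac{\omega^2k}{128m^2}\Big).$$

*Proof.* The column sums of $A_K$ are at most $m$, so $\sum_iz_i\le2\|\hat s\|^2$. This gives the bound on the residual.

Also $z_i\ge\hat s_i^2$ and $(A_Kz)_i\le2mz_i$. Hence $(D_k)_{ii}\le8mz_i$, and $z_l\ge z_i/(2m)$ for $(i,l)\in K$. It follows that

$$\mathbb E\big((E_ks_k)_i^2\mid\mathcal F_k\big)\ge\frac{\omega^2z_i}{2m}\|E_ke^i\|^2.$$

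To divide by $z_i$ we need it to be positive. **We therefore restrict the proposition to connected graphs $K$, and include the condition $g_0,\dots,g_{k-1}\neq0$ in the event whose probability is bounded.** If a gradient vanishes, the iteration has already terminated. Otherwise $\hat s\ne0$, and connectedness makes every $z_i$ positive.

At an index with $g_k\ne0$ and $P_k>36$, inequalities (2.7) and (2.8) now give

$$\mathbb E(P_{k+1}\mid\mathcal F_k)\le\Big(1-\frac{\omega^2}{128m^2}\Big)P_k.$$

Put $Y_k=P_k$ if $P_k>36$ and $g_0,\dots,g_{k-1}\neq0$, and put $Y_k=0$ otherwise. Since $P_k$ is nonincreasing, $\mathbb EY_k$ decreases by the same factor at each step. Markov's inequality and (2.7) complete the proof. Q.E.D.

Once $\|E_k\|_F\le6$, Corollary 2.2 gives a rate independent of $n$ for as long as the indices remain regular.

Two questions remain open. We do not know whether the logarithmic dependence on $1/\theta$ in Theorem 4.2 extends to all structures with bounded $m$. Nor do we know whether the clipping in that theorem can be omitted when the residuals are very small.
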